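# Orthogonal Learning of Makarov Bounds: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Makarov bounds describe what data can reveal about the distribution of an individual treatment effect. Melnychuk, Feuerriegel and van der Schaar derived efficient influence functions for these bounds and used them to build the AU-learner, whose main guarantees are Neyman-orthogonality and quasi-oracle efficiency. Their proofs differentiate through an optimizer, separately for each nuisance function and each type of bound. We obtain the influence functions and both guarantees from a one-line identity for residuals and the elementary envelope inequality. The argument treats CDFs and quantiles together, never differentiates an optimizer, and needs no margin condition. Three details of the original statements are false as printed. We show why, and prove the corrected statements.

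## 1 Introduction

A treatment that helps on average may still harm many patients. The share who are harmed depends on the distribution of the treatment effect $Y[1]-Y[0]$, which even a randomized trial does not identify. Its CDF and quantiles can, however, be bounded sharply by Makarov bounds [2, 3].

Melnychuk, Feuerriegel and van der Schaar [1] proposed the *AU-learner* to estimate these bounds as functions of covariates. Its theory consists of two theorems. The first gives the efficient influence function of the averaged bounds. The second states that the learner is Neyman-orthogonal and quasi-oracle efficient. In this paper, we give one short argument for both.

### 1.1 Challenges

Three **challenges** account for the length of the original proofs.

Challenge ① is that each bound is an optimal value, and the **optimizer moves** with the nuisance functions. We compare values at the old and the new optimizer, so its derivative is never needed.

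Challenge ② is that **CDFs and quantiles** seem to require different calculations. We use one residual identity for both. Applied to a perturbed law, it gives the influence function. Applied to a perturbed estimate, it gives the exact bias of the learner.

Challenge ③ is that the CDF bounds contain a **rectifier**, whose kink leads to a margin analysis. We show that the rectifier and its indicator can be deleted without changing the risk.

### 1.2 Our contributions

1. We give a self-contained proof of both theorems, for the upper and lower bounds on the CDF and on the quantiles.
2. We characterize when the influence function exists. We also prove orthogonality for arbitrary sets of optimizers, and remove three terms from the quasi-oracle inequality for the CDF.
3. We make three necessary corrections to [1]. Pathwise differentiability requires a *unique* optimizer, not just finitely many. The quantile correction term needs the opposite *sign*. The quasi-oracle inequality for quantiles needs a *density-error* term.

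## 2 Related Work

**Estimation of Makarov bounds.** The closest work is [1]. Semenova [4] studies averaged optima of regression functions under a margin condition. Ji, Lei and Spector [5] and Fava [6] use the fact that a suboptimal dual variable or threshold still gives a valid bound. Our regret term $\rho$ measures the same suboptimality. Yan et al. [7] derive influence functions for path-specific Makarov bounds on the probability of harm, assuming well-separated maximizers and a nonzero supremum.

**Envelope arguments.** Our Lemma 2 is a form of Danskin's theorem [8], and we include its standard proof. An envelope theorem is also invoked in [1], although the subsequent calculations still differentiate the optimizer. Luedtke and van der Laan [9] characterize pathwise differentiability of the optimal value of a binary treatment in terms of ties, and our Theorem 1 is an analogue of their result. Recent envelope arguments for other bounds appear in [10, 11].

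**Orthogonal learners.** The product form of the bias is familiar from the DR-learner [12]. The quantile residual, with the density as a nuisance function, appears in Kallus and Oprescu [13]. Our final convexity step is the squared-loss case of the argument of Foster and Syrgkanis [14].

**Research gap.** The individual tools are thus known. We are not aware of a short derivation from them of all the guarantees in [1]. Table 1 shows what our argument replaces.

*Table 1: Comparison of the proofs.*

| Step | [1, Appendix D] | Our paper |
|---|---|---|
| Influence function | Formal calculus with Dirac deltas | Lemmas 1 and 2 |
| Orthogonality | A cross-derivative for each nuisance function and risk | Bias identity (9) and Lemma 2 |
| Quasi-oracle efficiency | Separate expansion; quantiles by analogy | The same identity (9) |
| Rectifier | Margin analysis of sign errors | Deleted by Lemma 3 |

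## 3 Makarov Bounds as Optimal Values

**Notation.** We observe $Z=(X,A,Y)\sim\mathbb P$, with $A\in\{0,1\}$ and $Y\in\mathcal Y=[l,r]$. Let $\pi=\pi_1=1-\pi_0$ be the propensity score. Let $F_a$, $f_a$ and $Q_a:[0,1]\to\mathcal Y$ be the CDF, density and quantile function of $Y$ given $X=x$, $A=a$. We usually suppress $x$. All functions and choices of optimizers are taken to be measurable.

**Problem setup.** Each Makarov bound is the optimal value $m$ of
$$h(v)=G_1(v)-G_0(v-d),\qquad v\in V,$$
as listed in Table 2. We write $M$ for the set of optimizers. With $d_1=0$ and $d_0=d$, we call the points $v-d_a$, $v\in M$, the *optimal arguments* of arm $a$.

*Table 2: The four bounds.*

| Bound | Index $\theta$ | $G_a$ | $V$ | $d$ | $m$ |
|---|---|---|---|---|---|
| $\underline{\mathbf F}(\delta\mid x)$ | $\delta$ | $F_a$ | $[l,r]$ | $\delta$ | $\max h$ |
| $\overline{\mathbf F}(\delta\mid x)-1$ | $\delta$ | $F_a$ | $[l,r]$ | $\delta$ | $\min h$ |
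| $\underline{\mathbf F}^{-1}(\alpha\mid x)$ | $\alpha\in(0,1)$ | $Q_a$ | $[\alpha,1]$ | $\alpha$ | $\min h$ |
| $\overline{\mathbf F}^{-1}(\alpha\mid x)$ | $\alpha\in(0,1)$ | $Q_a$ | $[0,\alpha]$ | $\alpha-1$ | $\max h$ |

In [1], the first two rows are written as $[\max h]_+$ and $[\min h]_-$. These rectifiers have no effect, because $h(l)\le0\le h(r)$.

**Assumption 1.** *We have $0<\pi<1$, and each $F_a$ is strictly increasing on $\mathcal Y$ with a density that is continuous on $\mathcal Y$. For quantile bounds, $f_a\circ Q_a>0$ at the optimal arguments.*

The shape condition is weaker than Assumption 1 of [1], which asks for finitely many strictly convex or concave pieces. The positivity conditions only ensure that the following formulas are defined.

**Residuals.** Let
$$R_a(v)=\begin{cases}\mathbb 1\{Y\le v\}-F_a(v)&\text{for CDF bounds},\\[4pt]\dfrac{v-\mathbb 1\{Y\le Q_a(v)\}}{f_a(Q_a(v))}&\text{for quantile bounds},\end{cases}\tag{1}$$
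and define the correction term
$$C(v)=\frac{A}{\pi_1}R_1(v)-\frac{1-A}{\pi_0}R_0(v-d).$$

## 4 Theory of the AU-learner

### 4.1 Efficient influence functions

We use pathwise differentiability relative to a tangent set [15, Section 25.3]. The paths are $\mathrm d\mathbb P_t=(1+ts)\,\mathrm d\mathbb P$ with $s\in\mathcal S$. For CDF bounds, $\mathcal S$ consists of all bounded mean-zero functions. For quantile bounds, let
$$K(x)=\sup_{\beta\in(0,1)\setminus\{\alpha\}}\frac{|m(\beta\mid x)-m(\alpha\mid x)|}{|\beta-\alpha|},$$
and require in addition that $K(X)$ be integrable over the covariate values at which $s$ depends on $Y$.

We show below that $\mathcal S$ is always a dense linear subspace of the mean-zero functions in $L_2(\mathbb P)$. It contains all bounded scores if $\mathbb EK(X)<\infty$, for example if the densities are bounded away from zero.

**Theorem 1 (Efficient influence function).** *Let Assumption 1 hold, fix a bound and an index $\theta$, and put $\psi=\mathbb E\,m(X)$. Suppose that the optimizer $v^*$ is almost surely unique and that $\mathbb E\,C(v^*)^2<\infty$. Then $\psi$ is pathwise differentiable, with efficient influence function*
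$$\phi=C(v^*)+m(X)-\psi.\tag{2}$$
*Both conditions are also necessary, provided that $m\ne0$ almost surely in the case of CDF bounds.*

*Proof.* See Appendix A.2.

**Comparison with the original statement.** For CDF bounds, [1] assumes $m\neq0$ and multiplies $C$ by $I=\mathbb 1\{m\ne0\}$, so its formula is (2). Even without that assumption, Lemma 3 shows that the two formulas agree for almost every $\delta$.

For quantile bounds, [1] prints $-C$ in place of $C$. The influence function is unique, so the sign must be the one in (1). Finally, [1] allows finitely many tied optimizers. Such ties do occur under its assumptions (Example 1), and then no influence function exists.

### 4.2 Neyman-orthogonality and quasi-oracle efficiency

Let $\hat\eta=(\hat\pi,\hat G_0,\hat G_1)$ be an estimate of $\eta=(\pi,G_0,G_1)$. We treat it as fixed, as in cross-fitting, and put hats on all objects computed from it. Let $\hat v$ be any optimizer of $\hat h$. The AU-learner, with the scaling hyperparameter of [1] set to $1$, has the population risk
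$$\mathcal L(g,\hat\eta)=\mathbb E\int_\Theta\big(\hat S-g(\theta,X)\big)^2\,\mathrm d\theta,\qquad \hat S=\hat m+\hat I\,\hat C(\hat v).$$
For CDF bounds, $\Theta$ is a bounded interval. For quantile bounds, $\Theta=(0,1)$ and $\hat I=1$. The risks considered are assumed finite.

The working model $\mathcal G$ is a convex class of bounded functions, such as the monotone class in [1], and $g_*$ minimizes $\mathcal L(\cdot,\eta)$ over $\mathcal G$. Norms and inner products refer to $\mathbb P\otimes\mathrm d\theta$.

For CDF bounds, put $\kappa_a=1$. For quantile bounds, put
$$\kappa_a(v)=\frac{\text{average of }f_a\text{ between }Q_a(v)\text{ and }\hat Q_a(v)}{\hat f_a(\hat Q_a(v))},\tag{3}$$
with $\kappa_a(v)=1$ if the two points coincide. We abbreviate
$$e_a=(G_a-\hat G_a)(\hat v-d_a),\qquad \kappa_a=\kappa_a(\hat v-d_a),\qquad \rho=m-h(\hat v).$$

Orthogonality concerns the path $\eta_t=\eta+t(\hat\eta-\eta)$ as $t\downarrow0$. The next condition justifies differentiating the quantile risk under the integral sign, a step that [1] takes without comment. It holds, for example, if all densities lie in an interval $[c,1/c]$ with $c>0$.

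**Assumption 2 (Quantile bounds only).** *The derivative $\hat Q_a'$ is finite at the optimal arguments of $\eta$. The ratios $\kappa_a$ computed with $\eta_t$ in place of $\hat\eta$ have a common integrable bound for small $t$.*

**Theorem 2 (Properties of the AU-learner).** *Let $\eta$ and $\hat\eta$ satisfy Assumption 1. Their sets of optimizers may be arbitrary.*

1. ***Neyman-orthogonality.*** *For CDF bounds, and under Assumption 2 for quantile bounds,*
$$D_\eta D_g\mathcal L(g_*,\eta)[g-g_*,\hat\eta-\eta]=0\qquad\text{for all }g\in\mathcal G.$$

2. ***Quasi-oracle efficiency.*** *If $\epsilon\le\hat\pi\le1-\epsilon$, then every $g\in\mathcal G$ satisfies*
$$\|g-g_*\|_2^2\le2\big(\mathcal L(g,\hat\eta)-\mathcal L(g_*,\hat\eta)\big)+4\,\mathrm{Rem}^2,\tag{4}$$
*where*
$$\mathrm{Rem}=\frac1\epsilon\sum_{a=0}^1\big(\|\hat\pi-\pi\|_4+\|\kappa_a-1\|_4\big)\|e_a\|_4+\|\rho\|_2.$$
*If $v^*\in M$, $h'(v^*)=0$, and $h'$ is $2\Lambda$-Lipschitz between $v^*$ and $\hat v$, then $\|\rho\|_2\le\Lambda\|\hat v-v^*\|_4^2$.*

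*Proof.* See Appendix A.3.

**Comparison with the original statement.** The proof in [1] also uses the constant $\epsilon$, the first-order condition, and the curvature constant $\Lambda$ (its $C_{y^*}$). For CDF bounds, Theorem 2 gives
$$\mathrm{Rem}^2\lesssim\|\hat\pi-\pi\|_4^2\big(\|e_0\|_4^2+\|e_1\|_4^2\big)+\|\hat v-v^*\|_4^4.\tag{5}$$
This is the remainder in [1] with its last three terms deleted.

For quantile bounds, one must add $\sum_a\|\kappa_a-1\|_4^2\|e_a\|_4^2$ to (5). This term is missing from [1] and cannot be omitted (Example 2). The bias is still of second order. Indeed, if $f_a$ is $\lambda$-Lipschitz and $\hat f_a\ge c$ at the estimated quantile, then $|\kappa_a-1|\le(|f_a-\hat f_a|+\lambda|e_a|)/c$, with the densities evaluated at that quantile.

In particular, if the products in $\mathrm{Rem}$ are $o_{\mathbb P}(n^{-1/2})$ and $\|\hat v-v^*\|_4=o_{\mathbb P}(n^{-1/4})$, then nuisance estimation contributes only $o_{\mathbb P}(n^{-1})$ to (4). This is the quasi-oracle property.

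## 5 Discussion

**The role of ties.** Ties destroy pathwise differentiability but leave the learner orthogonal. Tied optimizers respond differently when the law changes. When only the estimate changes, switching between them costs nothing, since they have the same true value.

**Limitations.** We take the compact outcome space of [1] to be an interval. For quantile bounds, we state the integrability conditions that the formal calculations in [1] leave implicit, and we do not claim that they are the weakest possible. As in [1], bounding the second-stage excess risk in (4) is a separate regression problem.

**Conclusion.** The influence functions, orthogonality and quasi-oracle efficiency for all four Makarov bounds follow from one residual identity and one comparison of optimal values.

## Appendix A: Proofs

Replacing $Y$ by $-Y$, and $\delta$ by $-\delta$ or $\alpha$ by $1-\alpha$, exchanges the minima and maxima in Table 2. It changes the signs of $m$ and, almost surely, of $C$. We therefore treat only the two maxima.

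### A.1 Three lemmas

**Lemma 1 (Residual identity).** *Wherever $\hat R_a(v)$ is defined,*
$$\mathbb E\big(\hat R_a(v)\mid X,A=a\big)=\kappa_a(v)\big(G_a(v)-\hat G_a(v)\big).$$
*Continuity of $f_a$ is not needed.*

*Proof.* For CDFs, this is the definition of $F_a$. For quantiles, the numerator of $\hat R_a(v)$ has conditional mean $F_a(Q_a(v))-F_a(\hat Q_a(v))$. This equals $Q_a(v)-\hat Q_a(v)$ times the average in (3). ∎

**Lemma 2 (Envelope lemma [8]).** *Let $h$ and $h_t=h+tD_t$ be continuous on a compact interval, with $h_t\to h$ uniformly as $t\downarrow0$. Put $m=\max h$ and $M=\arg\max h$. Suppose that $D_t(w)\to D(v)\in\mathbb R$ as $(t,w)\to(0,v)$, for each $v\in M$. If $v_t$ maximizes $h_t$, then all limit points of $v_t$ lie in $M$, and*
$$\frac{m-h(v_t)}t\to0,\qquad\frac{\max h_t-m}t\to\max_MD.$$

*Proof.* By compactness, it suffices to consider sequences $t\downarrow0$ along which $v_t$ has a limit $v$. Uniform convergence gives $v\in M$. For any $w\in M$, the inequality $h_t(v_t)\ge h_t(w)$ gives
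$$0\le\frac{m-h(v_t)}t\le D_t(v_t)-D_t(w).\tag{6}$$
Taking $w=v$ proves the first limit. Taking arbitrary $w$ shows that $D(v)=\max_MD$. Finally,
$$\frac{\max h_t-m}{t}=D_t(v_t)-\frac{m-h(v_t)}{t}\to D(v).\qquad∎$$

**Lemma 3 (Removal of the indicator).** *For CDF bounds and each $x$, there is at most one $\delta$ at which $I\,C(v)\ne C(v)$ for some $v\in M$.*

*Proof.* It suffices to show that $C(v)=0$ at $\delta$ whenever $m(\delta)=m(\delta')=0$ for some $\delta'>\delta$. We have $\delta'\le0$, since otherwise $m(\delta')\ge1-F_0(r-\delta')>0$. A maximizer $v$ at $\delta$ satisfies
$$F_0(v-\delta)=F_1(v)\le F_0(v-\delta'),\qquad l\le v-\delta'<v-\delta.$$
Strict monotonicity on $[l,r]$ forces $v-\delta'\ge r$. Hence $v-\delta>r$ and $F_1(v)=1$, so $v=r$. Both residuals then equal $1-1=0$. ∎

### A.2 Efficient influence functions

*Proof of Theorem 1.*

**Conditional derivative.** Fix $s\in\mathcal S$ and a small $t>0$, and mark objects under $\mathbb P_t$ by a subscript $t$. With $\bar s_a=\mathbb E(s\mid X,A=a)$, we have $f_{a,t}=f_a(1+ts)/(1+t\bar s_a)$. Apply Lemma 1 with $\mathbb P_t$ as the true law and $\eta$ as the estimate. Since $R_a$ is conditionally centered under $\mathbb P$,
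$$\kappa_{a,t}(v)\,\frac{G_{a,t}(v)-G_a(v)}t=\frac{\mathbb E\big(R_a(v)s\mid X,A=a\big)}{1+t\bar s_a}.\tag{7}$$

The CDF case of (7) gives $|F_{a,t}-F_a|\le\zeta:=2t\|s\|_\infty$. Consequently $Q_a(u-\zeta)\le Q_{a,t}(u)\le Q_a(u+\zeta)$, where $Q_a$ is extended by constants outside $[0,1]$. In both cases, $G_{a,t}\to G_a$ uniformly.

Now let $t\to0$ and let $v$ tend to an optimal argument. Then $\kappa_{a,t}(v)\to1$. For quantiles, this holds because $f_a$ is continuous and positive at the limiting quantile, and $f_{a,t}/f_a\to1$ uniformly near it. The numerator on the right of (7) is continuous at the optimal argument. Thus Lemma 2 applies with
$$D(v)=\mathbb E\big(R_1(v)s\mid X,A=1\big)-\mathbb E\big(R_0(v-d)s\mid X,A=0\big)=\mathbb E\big(C(v)s\mid X\big).$$

**Averaging.** We claim that $|m_t-m|\le2K\zeta$. For CDF bounds, this is immediate with $K=1$. For quantile bounds and $u\in[0,\alpha]$,
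$$h_t(u)\le Q_1(u+\zeta)-Q_0(u+1-\alpha-\zeta)\le m(\alpha+2\zeta).$$
Hence $m_t(\alpha)\le m(\alpha+2\zeta)$. Exchanging the two laws gives $m(\alpha-2\zeta)\le m_t(\alpha)$, which proves the claim.

Also, $m_t=m$ wherever $s$ does not depend on $Y$. Dominated convergence in $\psi(\mathbb P_t)=\mathbb E[(1+ts)m_t]$ therefore gives
$$\lim_{t\downarrow0}\frac{\psi(\mathbb P_t)-\psi}t=\mathbb E\Big[\max_{v\in M}\mathbb E\big(C(v)s\mid X\big)\Big]+\mathbb E[ms].\tag{8}$$
If $M=\{v^*\}$ and $C(v^*)\in L_2$, the right side is $\mathbb E[\phi s]$. Replacing $s$ by $-s$ gives the same derivative from the left. Thus $\phi$ is an influence function.

**Efficiency.** It remains to see that the linear space $\mathcal S$ is dense, for then $\phi$ is the only influence function. Only the quantile case needs an argument. Apply Lemma 2 with $\beta=\alpha\pm t$ to
$$m(\beta)=\max_{w\in[0,1]}\{Q_1(\beta w)-Q_0(\beta w+1-\beta)\}.$$
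Since each $Q_a$ is continuously differentiable near its optimal arguments, $m$ has finite one-sided derivatives at $\alpha$. As $m$ is bounded, $K(x)<\infty$. Any bounded mean-zero $s$ is therefore the $L_2$ limit of the elements of $\mathcal S$ that equal $s$ on $\{K\le n\}$ and $\mathbb E(s\mid X)$ elsewhere.

**Necessity.** Suppose that $\psi$ has an influence function $\tilde\phi\in L_2$. Adding (8) for $s$ and $-s$ shows that the maximum over $M$ equals the minimum almost surely. The maximum can thus be replaced by the value at any selection $v(X)\in M$.

Test against all bounded $s$ with $\mathbb E(s\mid X)=0$ that are supported where $K+\mathbb E(|C(v)|\mid X)\le n$. Letting $n\to\infty$ gives
$$C(v)=\tilde\phi-\mathbb E(\tilde\phi\mid X).$$
So $C(v)$ is square-integrable and is the same for the smallest and the largest optimizer.

On $\{A=1\}$, $C(v)$ is a step function of $Y$ with a jump at $v$ for CDFs, or at $Q_1(v)$ for quantiles. Two such functions agree almost surely only if their jumps coincide or lie at $l$ and $r$. The latter is excluded by $h(l)\le0<m$ for CDFs, and by $v\le\alpha<1$ for quantiles. Hence the optimizer is unique. ∎

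### A.3 Neyman-orthogonality and quasi-oracle efficiency

*Proof of Theorem 2.* By Lemma 3, deleting $\hat I$ does not change the risk. Put $w_a=\kappa_a\pi_a/\hat\pi_a$. Lemma 1 gives $\mathbb E(\hat C(\hat v)\mid X)=w_1e_1-w_0e_0$. By definition, $\hat m=m-\rho-e_1+e_0$. Adding these yields the bias identity
$$\boxed{\,B:=\mathbb E(\hat S\mid X)-m=(w_1-1)e_1-(w_0-1)e_0-\rho.\,}\tag{9}$$
Conditioning on $X$ in the risk gives
$$\mathcal L(g,\hat\eta)=\|g-m-B\|_2^2+\text{a term free of }g.\tag{10}$$

**1. Neyman-orthogonality.** Let the subscript $t$ now refer to the estimate $\eta_t$. By (10), the cross-derivative is $-2\lim_{t\downarrow0}\langle B_t/t,\,g-g_*\rangle$. It suffices to show that $B_t/t\to0$ in $L_1$.

Lemma 2 with $D_t=\hat h-h$ gives $\rho_t/t\to0$. By (6), $\rho_t/t$ is uniformly bounded. The quotients $e_{a,t}/t$ are also uniformly bounded, while $\pi_a/\pi_{a,t}$ tends to $1$ and is at most $2$ for $t\le1/2$.

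For quantiles, $\kappa_{a,t}$ is the average of $f_a$ between $Q_a(u)$ and $Q_{a,t}(u)$, multiplied by $(1-t)Q_a'(u)+t\hat Q_a'(u)$, where $u=v_t-d_a$. All limit points of $u$ are optimal arguments. At these points, $Q_a'=1/(f_a\circ Q_a)$ and $\hat Q_a'$ are finite and continuous. Hence $\kappa_{a,t}\to1$, and Assumption 2 supplies domination.

In both cases $w_{a,t}\to1$, and dominated convergence in (9) proves the claim.

**2. Quasi-oracle efficiency.** At the true nuisance functions, $B=0$. Thus $g_*$ is the projection of $m$ onto the convex set $\mathcal G$, and $\langle g-g_*,g_*-m\rangle\ge0$. By (10),
$$\begin{aligned}\mathcal L(g,\hat\eta)-\mathcal L(g_*,\hat\eta)&=\|g-g_*\|_2^2+2\langle g-g_*,\,g_*-m-B\rangle\\&\ge\tfrac12\|g-g_*\|_2^2-2\|B\|_2^2.\end{aligned}$$
Since $|w_a-1|\le(|\hat\pi-\pi|+|\kappa_a-1|)/\epsilon$, Hölder's inequality in (9) gives $\|B\|_2\le\mathrm{Rem}$. This proves (4). The last assertion is Taylor's bound $|\rho|\le\Lambda(\hat v-v^*)^2$. ∎

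**Remark 1 (First-order condition).** If the $F_a$ are continuously differentiable on the whole line, then $h'(v^*)=0$ automatically. For CDF bounds, $h\le0$ to the left of $l$ and $h\le h(r)$ to the right of $r$, so $v^*$ maximizes $h$ over $\mathbb R$. For quantile bounds, the densities vanish at $l$ and $r$, so Assumption 1 places $v^*$ in the interior of $V$.

**Remark 2 (Estimates outside the model).** Suppose that the $\hat F_a$ are arbitrary continuous CDFs, and use the rectified pseudo-outcome of [1]. Identity (9) still holds where $\hat m>0$. Elsewhere, $\hat S=0$ and $|B|=m\le m-\hat m$.

Along $\eta_t$, this extra bias is uniformly $O(t)$, and it vanishes for small $t$ at each $(\delta,x)$. Orthogonality therefore persists. Under the margin $m\ge\xi>0$, which the proof in [1] uses to control sign errors, the extra bias is at most $(m-\hat m)^2/\xi$. Expanding $m-\hat m$ by treatment arm recovers the three terms of [1] that are absent from (5).

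## Appendix B: Counterexamples to the Printed Statements

In both examples, $X$ is constant and $\pi=1/2$.

**Example 1 (Finitely many ties).** Let $\mathcal Y=[0,1]$, $\delta=0$ and $b=y(1-y)$. Put
$$F_0(y)=3y^2-2y^3,\qquad F_1(y)=F_0(y)+b^2-4b^3.$$
Then $f_0=6b$ and $f_1=6b+2b(1-6b)(1-2y)\ge4b$. Both CDFs are continuously differentiable and have finitely many strictly convex or concave pieces.

The difference $h=b^2-4b^3$ attains its maximum $1/108>0$ at exactly the two points where $b=1/6$. Thus Assumptions 1 and 2 of [1] hold for the lower bound. By Theorem 1, that bound is not pathwise differentiable.

**Example 2 (The density term is needed).** Let $\mathcal Y=[-1,1]$ and $\hat\pi=\pi$. In both arms, take
$$f_a(y)=1-|y|,\qquad\hat f_a(y)=\tfrac32(1-|y|)^2.$$
The bound $\underline{\mathbf F}^{-1}(\alpha)$ is the length of the shortest interval of mass $\alpha$. By symmetry and strict unimodality, $\hat v=v^*=(1+\alpha)/2$. Every nuisance term in the quantile inequality of [1] therefore vanishes, and that inequality would force the minimizer of $\mathcal L(\cdot,\hat\eta)$ to equal $g_*$.

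Put $z=(1-\alpha)^{1/3}$. The estimated quantiles are $\pm(1-z)$, and the residuals have conditional means $\pm(1-z)/3$. Their second moments are $O(z^{-2})$, so the risk is finite. Hence
$$m=2\big(1-z^{3/2}\big),\qquad\mathbb E\hat S=\tfrac83(1-z).$$
With the sign printed in [1], one gets $\mathbb E\hat S=\tfrac43(1-z)$ instead. Let $\mathcal G$ be the class of bounded nondecreasing functions of $\alpha$. For either sign, the minimizer is $\mathbb E\hat S$, which differs from $g_*=m$.
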